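# A short proof of entropic convergence for the discretised Langevin diffusion in the weakly log-concave case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Crespo's convergence theorem for the Unadjusted Langevin Algorithm. The potential $U$ on $\mathbb R^d$ has a Lipschitz gradient and satisfies $\nabla^2U\succeq cU^{-r}I_d$ with $0\le r<1$. Its minimum is positive and $O(d)$, its minimiser has norm $O(\sqrt d)$, and the chain starts from a centred Gaussian law of small enough fixed variance. Under these assumptions we show that the last iterate has relative entropy at most $\varepsilon\le 1/2$ after $O(\varepsilon^{-1}d^{1+2r}\log(d/\varepsilon))$ steps of suitable size. This recovers the known bound for $r=0$ and improves on Crespo's exponent $1+2(1+r)^2$ for $r>0$. The proof follows the $L^2$ norm of the relative density and rests on integration by parts. The only quoted functional inequality is the Bakry–Émery criterion.

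**Keywords:** Unadjusted Langevin Algorithm, entropy, Rényi divergence, weak convexity.

## 1 Introduction

**Motivation:** Many computations in statistics require samples from a density
$$\mu(\theta)=Z^{-1}e^{-U(\theta)},\qquad \theta\in\mathbb R^d,$$
whose normalising constant $Z$ is unknown. The Unadjusted Langevin Algorithm (ULA) with step $h>0$ produces approximate samples through
$$\theta_{(k+1)h}=\theta_{kh}-h\nabla U(\theta_{kh})+\sqrt{2h}\,\xi_{k+1},\tag{1}$$
where the $\xi_k$ are independent standard Gaussian vectors, independent of $\theta_0$. Writing $m_k$ for the density of $\theta_{kh}$, we ask how many steps are needed to make
$$J_k=\int\log\frac{m_k}{\mu}\,dm_k$$
smaller than $\varepsilon$.

**State of the art:** Quantitative bounds for strongly convex $U$ go back to Dalalyan (2017). Vempala and Wibisono (2019) differentiate the entropy along an interpolation of (1) and conclude with a log-Sobolev inequality (LSI). Entropy bounds without strong convexity were obtained by Cheng and Bartlett (2018), Durmus et al. (2019) and Erdogdu and Hosseinzadeh (2021). The interpolation method was carried over to Rényi divergences by Erdogdu et al. (2022) and Chewi et al. (2022).

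Crespo (2024) considers potentials whose curvature may vanish at infinity like $U^{-r}$. The argument there combines a pointwise bound on all the densities $m_k$, an estimate of the Poincaré constant, and an extension of the weak LSI of Cattiaux et al. (2007) proved through measure–capacity inequalities.

**Our framework:** We keep Crespo's hypotheses, but follow the Rényi divergence of order two,
$$R=\log\int (m/\mu)^2\,d\mu,$$
which dominates the entropy of $m$. In the weakly convex case, the entropy is compared with its dissipation only after the tails of $m$ have been estimated. For $R$, the comparison holds for every $m$. The difficulty moves to the discretisation error, which now carries the unknown weight $m/\mu$.

**Our contribution:** We bound this weighted error by one Gaussian integration by parts (Lemma 4). A second integration by parts, under $\mu$, reduces the required functional inequality to a sublevel set on which $U$ is strongly convex (Proposition 5). The two estimates give a scalar differential inequality for $R$. Under the hypotheses of Section 2, it yields Crespo's theorem with the smaller dimension factor $d^{1+2r}$. No tail estimate for the chain, capacity inequality or Girsanov transformation is used.

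**Structure of the paper:** Section 2 contains the hypotheses, the results and the comparison with earlier proofs. Section 3 derives the results from Lemma 4 and Proposition 5. The latter is proved in Section 4. Appendix A proves the initial bound and Lemma 4.

## 2 Assumptions and main result

### 2.1 Main assumptions on $U$

The Euclidean norm is denoted by $|\cdot|$. As in Crespo (2024), the parameters $c,L,r,\sigma$ below are fixed. The notation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on these parameters and on the constants in $\mathcal H_{\min}$, but not on $d,\varepsilon,h$ or $k$.

**Hypothesis $\mathcal H^r_{KL}(c,L)$:** The function $U$ is convex and $C^2$, it attains a positive minimum at a point $\theta^*$, and $\nabla U$ is $L$-Lipschitz. For some $c>0$ and $0\le r<1$,
$$\nabla^2U(\theta)\succeq c\,U(\theta)^{-r}I_d\qquad\text{for all }\theta\in\mathbb R^d.$$

**Hypothesis $\mathcal H_{\min}$:** $|\theta^*|\lesssim\sqrt d$ and $\min U\lesssim d$.

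Two quantities will appear throughout:
$$D=d+\min U,\qquad \beta=\frac{6D^r}{c}.$$
We have $D\ge d\ge1$, and $\mathcal H_{\min}$ gives $\beta\lesssim d^r$.

### 2.2 Entropic convergence result

**Hypothesis $\mathcal H_{m_0}$:** $m_0=\mathcal N(0,\sigma^2I_d)$ with $0<\sigma^2\le 1/(2L)$.

Crespo imposes a second upper bound on $\sigma^2$, which we do not need. Set
$$R_{kh}=\log\int(m_k/\mu)^2\,d\mu=\log\int (m_k/\mu)\,dm_k .$$
By Jensen's inequality, $J_k\le R_{kh}$.

**Upper bound on the initial divergence:**

**Proposition 1.** *Under $\mathcal H^r_{KL}(c,L)$, $\mathcal H_{\min}$ and $\mathcal H_{m_0}$,*
$$R_0\le\log4+\frac d2\log\frac{\beta}{2\sigma^2}+L|\theta^*|^2\lesssim d\log(2d).$$

The proof is in Appendix A.1.

**Entropic convergence:** When $r=0$, we write $C_{LSI}$ for the optimal log-Sobolev constant of $\mu$. It satisfies $C_{LSI}\le2/c$ (see Section 4.1).

**Theorem 2.** *Assume $\mathcal H^r_{KL}(c,L)$, $\mathcal H_{\min}$ and $\mathcal H_{m_0}$. There are constants $C_1,C_2>0$, independent of $d$, such that for every $\varepsilon\in(0,1/2]$ we have $J_k\le R_{kh}\le\varepsilon$ whenever*
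$$h\le\min\Big\{\frac1{7L},\frac{\varepsilon}{C_1d^{1+r}}\Big\}\qquad\text{and}\qquad kh\ge C_2\,d^r\log(d/\varepsilon).$$
*If $r=0$, the second term of the minimum may be replaced by $\varepsilon/(24dL^2C_{LSI})$.*

With the largest admissible step, every $k\gtrsim\varepsilon^{-1}d^{1+2r}\log(d/\varepsilon)$ is suitable. In particular we recover Theorem 3 of Crespo (2024).

**Corollary 3.** *Under the same hypotheses, let $\varepsilon\in(0,1/2]$ and fix a sufficiently small constant $\kappa>0$, independent of $d$ and $\varepsilon$.*

*i) If $r=0$, then $J_k\le\varepsilon$ for*
$$h=\kappa\min\Big\{\frac1L,\frac{\varepsilon}{dL^2C_{LSI}}\Big\},\qquad k\gtrsim\varepsilon^{-1}d\log(d/\varepsilon).$$

*ii) If $r>0$ and $A_d\ge1$ is any number, then $J_k\le\varepsilon$ for*
$$h=\kappa\min\Big\{\frac1L,\frac{\varepsilon}{d^{1+(1+r)^2}\log(A_d/\varepsilon)}\Big\},\qquad k\gtrsim\varepsilon^{-1}d^{1+2(1+r)^2}\log^2(A_d/\varepsilon)\log(d/\varepsilon).$$

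*The implicit constants are proportional to $1/\kappa$.*

In Crespo's statement, $A_d=\exp(Cd^{1/(1-r)})$ is the constant of the pointwise density bound. Here any $A_d\ge1$ is allowed. That statement also writes the step size as an upper bound. Its iteration count must refer to a step of the indicated order, since for fixed $k$ the chain does not move as $h\to0$. Theorem 2 covers all smaller steps through its condition on $kh$.

**State of the art comparison:**

| Reference | Iterations for entropy at most $\varepsilon$ |
|---|---|
| Cheng and Bartlett (2018) | $\varepsilon^{-3}d^{3+2r}$ |
| Durmus et al. (2019), averaged law | $\varepsilon^{-2}d^{3+2r}$ |
| Chewi et al. (2022), Theorem 6 | $\varepsilon^{-1}d^2C_P^2$ |
| Crespo (2024) | $\varepsilon^{-1}d^{1+2(1+r)^2}\log^2A_d$ |
| Theorem 2 | $\varepsilon^{-1}d^{1+2r}$ |

*Table 1: Complexities for $0<r<1$, up to powers of $\log d$ and $\log(1/\varepsilon)$. The first two rows are as computed by Crespo (2024). In the third, the initial Gaussian is centred at $\theta^*$ and $C_P$ is the Poincaré constant, normalised by $\operatorname{Var}_\mu(g)\le C_P\int|\nabla g|^2d\mu$.*

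- **The closest argument** is that of Chewi et al. (2022). From them we take the plan of working in Rényi divergence and absorbing the discretisation error into the dissipation. They bound the weighted second moment of the noise by a change-of-measure inequality and an LSI. For a target that is only log-concave, they use an LSI for the iterates, and the resulting guarantee deteriorates with the number of steps. Identity (11) below replaces these steps and needs neither convexity nor an LSI. A recent Rényi estimate for ULA, by Xin and Zhang (2026), assumes strong convexity and is closed with the LSI of the target.

- **The exponent** $1+2r$ is known for the model potential $(1+|\theta|^2)^{1/(1+r)}$. Chewi et al. (2022, Example 10) obtain it, up to logarithms, from a modified LSI and a stochastic calculus argument. Theorem 2 gives it under the general hypotheses above.

- **The tools** are classical. Lemma 4 uses the interpolation of Vempala and Wibisono (2019), Tweedie's formula (see Efron, 2011) and Gaussian integration by parts (Stein, 1981). Section 4 is an instance of the Lyapunov method of Bakry et al. (2008) and Cattiaux et al. (2009), which joins a local inequality to a drift condition. What we add is their use in the weighted error bound, and a choice of drift and sublevel set that keeps the constant of order $d^r$.

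## 3 Proof of the main result

For $t=kh+\tau$ with $0<\tau\le h$, define
$$\theta_t=\theta_{kh}-\tau\nabla U(\theta_{kh})+\sqrt{2\tau}\,\xi_{k+1},\tag{2}$$
and let $n_t$ be its density, with $n_0=m_0$. Thus $n_{kh}=m_k$. Put
$$f_t=\frac{n_t}{\mu},\qquad F_t=\int f_t^2\,d\mu,\qquad R_t=\log F_t,\qquad \mathcal E_t=\int|\nabla f_t|^2\,d\mu .$$
The first estimate concerns the algorithm only, and uses no convexity.

**Lemma 4.** *Assume that $U$ is $C^2$, that $\nabla U$ is $L$-Lipschitz and that $h\le1/(7L)$. Assume that $m_0$ is continuous, has a finite second moment and satisfies $F_0<\infty$. Then $F$ is finite and locally absolutely continuous on $[0,\infty)$, and for almost every $t$,*
$$F_t'\le-\tfrac12\mathcal E_t+6dL^2h\,F_t .$$

The proof is in Appendix A.2. The second estimate concerns the target only, and is proved in Section 4.

**Proposition 5.** *Assume $\mathcal H^r_{KL}(c,L)$. Let $f>0$ be a $C^1$ function with $\int f\,d\mu=1$ and $F=\int f^2d\mu<\infty$. Then*
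$$\frac1F\int|\nabla f|^2d\mu\ \ge\ \frac{\psi(\log F)}{2^8\beta},\qquad\text{where}\quad\psi(u)=\frac{Du}{D+u}.$$

**Proof of Theorem 2.** By Proposition 1, $F_0<\infty$. Lemma 4 and Proposition 5 then give
$$R_t'\le-\frac{\psi(R_t)}{2^9\beta}+6dL^2h\qquad\text{for almost every }t.\tag{3}$$
Since $\beta\lesssim d^r$, we can choose $C_1$ so that the step condition implies $6dL^2h\le\varepsilon/(2^{11}\beta)$. The function $\psi$ is increasing, and $\psi(\varepsilon)\ge\varepsilon/2$ because $D\ge\varepsilon$. Hence
$$R_t'\le-\frac{\psi(R_t)}{2^{10}\beta}\qquad\text{for almost every }t\text{ such that }R_t>\varepsilon .$$
In particular, once $R$ is at most $\varepsilon$, it stays so. If $R_t>\varepsilon$, the last inequality therefore holds almost everywhere on $[0,t]$. Integrating it and using Proposition 1, we get
$$\frac{t}{2^{10}\beta}\le\int_\varepsilon^{R_0}\frac{du}{\psi(u)}\le\log\frac{R_0}{\varepsilon}+\frac{R_0}{D}\lesssim\log(d/\varepsilon).$$
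Thus $R_t\le\varepsilon$ for all $t\ge C_2d^r\log(d/\varepsilon)$, if $C_2$ is large enough.

For the last assertion, let $r=0$. The LSI and inequality (4) below give $\mathcal E_t/F_t\ge R_t/C_{LSI}$. Using this in place of Proposition 5, Gronwall's lemma yields
$$R_t\le R_0e^{-t/(2C_{LSI})}+12dL^2hC_{LSI}\le R_0e^{-ct/4}+\varepsilon/2 .$$
The right-hand side is at most $\varepsilon$ for $t\ge C_2\log(d/\varepsilon)$, if $C_2$ is large enough. $\square$

**Proof of Corollary 3.** Take $\kappa\le\min\{1/24,(\log2)/C_1\}$. In both cases $h$ satisfies the step condition of Theorem 2. In case i), $C_{LSI}\le2/c$ gives $1/h\lesssim d/(\kappa\varepsilon)$, so $kh\gtrsim\log(d/\varepsilon)$. In case ii),
$$kh\gtrsim d^{(1+r)^2}\log(A_d/\varepsilon)\log(d/\varepsilon)\gtrsim d^r\log(d/\varepsilon).$$
Theorem 2 applies once the constant in the lower bound on $k$ is large enough. $\square$

## 4 A Nash-type inequality under $\mathcal H^r_{KL}(c,L)$

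### 4.1 Functional inequalities

For a probability measure $\nu$, let $\operatorname{Ent}_\nu(f^2)=\nu(f^2\log f^2)-\nu(f^2)\log\nu(f^2)$. An LSI with constant $C$ is the inequality $\operatorname{Ent}_\nu(f^2)\le C\,\nu(|\nabla f|^2)$. We quote the criterion of Bakry and Émery (1985), in the form for convex domains given by Bobkov and Ledoux (2000, Section 3).

**Theorem 6 (Bakry–Émery).** *Let $\Omega\subset\mathbb R^d$ be open and convex, and let $V\in C^2(\Omega)$ satisfy $\nabla^2V\succeq\lambda I_d$ with $\lambda>0$. Then the probability measure $\nu\propto e^{-V}\mathbf 1_\Omega$ satisfies an LSI with constant $2/\lambda$, for all $C^1$ functions $f\in L^2(\nu)$.*

We also use the standard inequality
$$\operatorname{Ent}_\nu(f^2)\ge\nu(f^2)\log\frac{\nu(f^2)}{\nu(f)^2},\qquad f>0.\tag{4}$$
It follows from Jensen's inequality for $\log(1/f)$ under the probability measure $f^2\nu/\nu(f^2)$.

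### 4.2 Preliminary results

Set
$$W=U-\min U,\qquad \rho=c\,(D+W)^{-r},\qquad K=\{W<2D\},\qquad y=\theta-\theta^* .$$
Since $D+W\ge U$, we have $\nabla^2U\succeq\rho I_d$. On the open convex set $K$,
$$\rho\ge c(3D)^{-r}\ge2/\beta.\tag{5}$$
By convexity, $U\le U(\theta)$ on the segment $[\theta^*,\theta]$, so $\nabla^2U\succeq\rho(\theta)I_d$ along this segment. Taylor's formula at each of its endpoints gives
$$\tfrac12\rho|y|^2\le W\le\langle y,\nabla U\rangle-\tfrac12\rho|y|^2 .\tag{6}$$

**Lemma 7.** *Assume $\mathcal H^r_{KL}(c,L)$. For every $C^1$ function $g\in L^2(\mu)$,*
$$\int g^2\,d\mu\le4\int_Kg^2\,d\mu+\frac\beta D\int|\nabla g|^2\,d\mu .$$
*In particular, taking $g=1$, we have $\mu(K)\ge1/4$.*

**Proof.** We may assume $\nabla g\in L^2(\mu)$ and then, by a cutoff, that $g$ has compact support. By (6), $\langle y,\nabla U\rangle\ge0$, and so $\langle y,\nabla\rho\rangle\le0$. Integration by parts and Young's inequality give
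$$\int\rho g^2\big(\langle y,\nabla U\rangle-d\big)\,d\mu=\int\langle y,\nabla(\rho g^2)\rangle\,d\mu\le\int\Big(\tfrac12\rho^2|y|^2g^2+2|\nabla g|^2\Big)d\mu .$$
With the upper bound in (6), this becomes
$$\int\rho\,(W-d)\,g^2\,d\mu\le2\int|\nabla g|^2\,d\mu .\tag{7}$$
On $K$, we have $\rho(W-d)\ge-cD^{1-r}=-6D/\beta$. Outside $K$, we have $W-d\ge(D+W)/3$, so $\rho(W-d)\ge cD^{1-r}/3=2D/\beta$. Therefore
$$\rho(W-d)\ge\frac{2D}{\beta}\,(1-4\cdot\mathbf 1_K)$$
everywhere, and (7) gives the claim. $\square$

### 4.3 Proof of Proposition 5

Write $\mathcal E=\int|\nabla f|^2d\mu$ and $R=\log F\ge0$. Let $\nu=\mu(\,\cdot\mid K)$, and define
$$a=\nu(f),\qquad s=\mu(K)a^2,\qquad v=\int_K(f-a)^2d\mu .$$
Then $\int_Kf^2d\mu=s+v$ and $s\le1/\mu(K)\le4$. By (5) and Theorem 6, $\nu$ satisfies an LSI with constant $\beta$. Multiplying it by $\mu(K)$ and using (4), we obtain
$$\beta\mathcal E\ge(s+v)\log(1+v/s)\ge(4+v)\log(1+v/4).\tag{8}$$
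The last step holds because the middle expression is nonincreasing in $s$: its derivative is $\log(1+v/s)-v/s\le0$.

- **Case $v\ge(F-1)/8$.** Here $4+v\ge F/8$. By concavity, $\log(1+v/4)\ge\log(1+(F-1)/32)\ge R/32$. So (8) gives
$$\beta\mathcal E/F\ge R/2^8\ge\psi(R)/2^8 .$$

- **Case $v<(F-1)/8$.** Lemma 7 with $g=f-a$ gives
$$F-1=\operatorname{Var}_\mu(f)\le\int(f-a)^2d\mu\le\frac{F-1}{2}+\frac{\beta\mathcal E}{D}.$$
Since $1-e^{-R}\ge R/(1+R)\ge R/(D+R)$, it follows that
$$\beta\mathcal E/F\ge\tfrac D2(1-e^{-R})\ge\psi(R)/2 .\qquad\square$$

## A Proofs of the results in Sections 2 and 3

### A.1 Proof of Proposition 1

By (5) and (6), $W\ge|y|^2/\beta$ on $K$. Since $\mu(K)\ge1/4$,
$$\int e^{-W}d\theta\le4\int_Ke^{-W}d\theta\le4(\pi\beta)^{d/2}.$$
The Lipschitz bound on $\nabla U$ and $\mathcal H_{m_0}$ give
$$W(\theta)\le\tfrac L2|\theta-\theta^*|^2\le\frac{|\theta|^2}{2\sigma^2}+L|\theta^*|^2 .$$
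Consequently,
$$F_0\le\sup\frac{m_0}{\mu}\le4\Big(\frac{\beta}{2\sigma^2}\Big)^{d/2}e^{L|\theta^*|^2}.$$
Take logarithms and use $\mathcal H_{\min}$. $\square$

### A.2 Proof of Lemma 4

We do not yet know that $F_t$ is finite, so we truncate the square. For $\delta>0$, let
$$\Phi(u)=\int_0^u\frac{2s}{1+\delta s}\,ds,\qquad F^\delta_t=\int\Phi(f_t)\,d\mu,\qquad w=\frac{f_t}{(1+\delta f_t)^2}.$$
Then $\Phi'$ and $w$ are bounded, and $\Phi(u)\uparrow u^2$ as $\delta\downarrow0$. Direct computation gives
$$f_t\,\Phi''(f_t)=2w,\qquad f_tw\le\Phi(f_t),\qquad|\nabla w|\le w\,|\nabla\log f_t| .$$

**Time derivative:** Fix $t=kh+\tau$ with $0<\tau\le h$, and abbreviate
$$Y=\theta_{kh},\quad X=\theta_t,\quad \xi=\xi_{k+1},\quad \bar\xi=\mathbb E[\xi\mid X],$$
$$S=\nabla\log f_t(X),\qquad G=\nabla U(X)-\nabla U(Y).$$
Let $\gamma_s$ be the density of $\mathcal N(0,sI_d)$. By (2), $n_t(x)=\mathbb E\,\gamma_{2\tau}(x-Y+\tau\nabla U(Y))$. Differentiating in $x$ and in $t$ gives Tweedie's formula and the Fokker–Planck equation:
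$$S=\nabla U(X)-\frac{\bar\xi}{\sqrt{2\tau}},\qquad\partial_tn_t=\operatorname{div}\big(n_t\,\mathbb E[S-G\mid X=\cdot\,]\big).\tag{9}$$
Since $\nabla U$ grows at most linearly, $X$ and $Y$ are square integrable, and so are $S$ and $G$. The Gaussian formula for $n_t$ also shows that $\int|\partial_tn_t|\,dx$ is locally bounded for $\tau\in(0,h]$. Hence $F^\delta$ is locally absolutely continuous on this interval, with derivative $\int\Phi'(f_t)\,\partial_tn_t\,dx$.

For a random vector $V$, put $\|V\|_w^2=\mathbb E[w(X)|V|^2]$. Integration by parts in (9) yields
$$(F_t^\delta)'=-2\|S\|_w^2+2\,\mathbb E\big[w(X)\langle S,G\rangle\big],\qquad \|S\|_w^2=\int\frac{|\nabla f_t|^2}{(1+\delta f_t)^2}\,d\mu .\tag{10}$$
There is no boundary term, because the flux in (9) multiplied by $\Phi'(f_t)$ is integrable and has integrable divergence.

**Discretisation error:** Gaussian integration by parts in $\xi$, with $Y$ fixed, gives the key identity
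$$\|\xi\|_w^2=d\,\mathbb E\,w(X)+\sqrt{2\tau}\,\mathbb E\langle\nabla w(X),\xi\rangle .\tag{11}$$
By the properties of $w$ and the Cauchy–Schwarz inequality, its right-hand side is at most $dF^\delta_t+\sqrt{2\tau}\,\|S\|_w\|\xi\|_w$. Therefore
$$\|\xi\|_w\le\sqrt{dF_t^\delta}+\sqrt{2\tau}\,\|S\|_w .$$
By (2) and the first identity in (9),
$$X-Y=\tau(G-S)+\sqrt{2\tau}\,\big(\xi-\tfrac12\bar\xi\big).$$
The weight depends on $X$ alone, so $\|\xi-\frac12\bar\xi\|_w^2=\|\xi\|_w^2-\frac34\|\bar\xi\|_w^2\le\|\xi\|_w^2$. Using $|G|\le L|X-Y|$, we find
$$\|G\|_w\le L\tau\|G\|_w+3L\tau\|S\|_w+L\sqrt{2\tau dF_t^\delta}.$$
As $L\tau\le1/7$, this gives $\|G\|_w\le\frac12\|S\|_w+\frac76L\sqrt{2\tau dF_t^\delta}$. With $b=6dL^2h$, Young's inequality then yields
$$2\|S\|_w\|G\|_w\le\tfrac32\|S\|_w^2+bF_t^\delta .$$
Substituting in (10), we obtain
$$(F_t^\delta)'\le-\tfrac12\|S\|_w^2+bF_t^\delta,\qquad|(F_t^\delta)'|\le4\|S\|_w^2+bF_t^\delta .\tag{12}$$

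**Removing the truncation:** We first check continuity at the grid points. The pair $(X,(X-Y)/\sqrt{2\tau})$ has density
$$(x,z)\mapsto m_k(x-\sqrt{2\tau}z)\,\gamma_1\big(z+\sqrt{\tau/2}\,\nabla U(x-\sqrt{2\tau}z)\big).$$
Since $m_k$ is continuous, this tends pointwise to $m_k(x)\gamma_1(z)$ as $\tau\downarrow0$. By Scheffé's lemma, $n_{kh+\tau}\to m_k$ in $L^1$. As $\Phi$ is Lipschitz, $F^\delta$ is continuous on $[0,\infty)$, and (12) can be integrated across the grid points.

Gronwall's lemma now gives $F_t^\delta\le e^{bt}F_0$. As $\delta\downarrow0$, we have $F_t^\delta\uparrow F_t$ and, by (10), $\|S\|_w^2\uparrow\mathcal E_t$. Thus $F_t\le e^{bt}F_0$, and monotone convergence in the integrated form of (12) gives, for $0\le s\le t$,
$$F_t-F_s+\frac12\int_s^t\mathcal E_u\,du\le b\int_s^tF_u\,du,\qquad|F_t-F_s|\le\int_s^t(4\mathcal E_u+bF_u)\,du .$$
The first inequality shows that $\mathcal E$ is locally integrable. The second then shows that $F$ is locally absolutely continuous. Differentiating the first proves the lemma. $\square$
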